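# Rare Action Selection Errors Are Amplified by Nearly the Covering Number When Only Q* Is Lipschitz

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic exploration requires a maximization over actions at every step, and in large action spaces this is done approximately. We determine, up to lower order factors, the worst case cost of this approximation when only the optimal Q-function is assumed Lipschitz, in an arbitrary black box distance on state-action pairs with covering number $N$.

Suppose the expected discounted error of the maximization routine is at most $\eta$ under every policy from the start state. An agent that knows $Q^*$ then loses at most $\eta$. We show that a learner can be forced to lose almost $N$ times more. For every $\beta>0$, an error of $\eta=N^{-(1-\beta)}$ can force constant loss on every learner that uses polynomially many steps and distance evaluations, even with a polylogarithmic horizon. With a horizon of order $N$, the forced loss is $\Omega(\eta N/\log N)$.

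Conversely, given restarts and bounds on $N$ and $\eta$, polynomially many samples suffice for loss $(N+1)\eta$, plus discretization and sampling error.

## 1 Introduction and motivation

Exploration algorithms for continuous spaces keep an optimistic value function and act greedily on it. When the action space is large, the greedy action is usually found by a heuristic, such as scoring a short list of candidates. On introducing C-PACE, Pazis and Parr (2013) warned that such shortcuts might void a PAC guarantee, and asked for an efficient method that does not.

A heuristic can be slightly wrong everywhere, or badly wrong in a few states. The second kind of error looks harmless when no policy is likely to visit those states. It is indeed harmless to an agent that already knows the optimal value function.

This paper shows that it can make learning impossible. We assume that $Q^*$ is Lipschitz, make no smoothness assumption on the dynamics, and count both steps and distance evaluations. Let $N$ be the covering number, and let $\eta$ bound the heuristic's expected discounted error under every policy from the start state.

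- **Long horizons.** With a horizon of order $N$, every polynomial learner can be made to lose $\Omega(\eta N/\log N)$, even in a deterministic MDP (Theorem 3.10).
- **Short horizons.** With a polylogarithmic horizon and a polylogarithmic candidate list, it can be made to lose $\Omega(\eta N^{1-\beta})$, for any fixed $\beta>0$ (Theorem 3.14).
- **A matching algorithm.** With restarts and known bounds on $N$ and $\eta$, the amplification is at most $N+1$. Errors that are uniformly small are not multiplied by $N$ at all (Theorem 3.9).

For constant accuracy, the error that can be tolerated is therefore about $1/N$. Section 5 gives two further lower bounds in which the distance function is fully known.

## 2 Background

We consider a Markov Decision Process (MDP) with start state $s_0$, action space $\mathcal A$, rewards in $[0,1]$ and discount factor $\gamma$. Its horizon is $H=1/(1-\gamma)$. The state space $\mathcal S$ consists of the states reachable from $s_0$, and is not given to the learner. Policies may be randomized and history dependent.

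The functions $V^\pi$, $Q^\pi$, $V^*$ and $Q^*$ have their usual meanings, and the usual measurability conditions are assumed. The *loss* of a policy is $V^*(s_0)-V^\pi(s_0)$.

We are given a pseudometric $d$ on state-action pairs. Throughout, $Q^*$ is $L$-Lipschitz:
$$|Q^*(x)-Q^*(x')|\le L\,d(x,x')\qquad\text{for all }x,x'\in\mathcal S\times\mathcal A .$$

**Definition 2.1.** *The covering number $N_\rho$ is the largest size of a subset of $\mathcal S\times\mathcal A$ whose pairwise distances exceed $\rho$.*

A largest such set is a minimal cover. Hence $N_\rho$ is at most the covering number of Pazis and Parr (2013, Definition 3.2), taken with exact neighbors and $\epsilon_d=L\rho$.

In our examples each pair has a *label*. The distance is 0 between pairs with the same label and 1 otherwise. Both covering numbers are then at most the number of labels, at every radius.

**Definition 2.2** (Kakade 2003). *The sample complexity of exploration at accuracy $\epsilon$ counts the steps at which the value of the current policy, from the current state, is more than $\epsilon$ below optimal.*

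## 3 The price of approximate action selection

Optimistic algorithms lower the value of a state-action pair when its successors look poor. A failed maximization makes a good successor look poor. The learner cannot tell where the failures fall, so the safe response is to allow for all of them in each of the $N$ regions of the space.

We first show that this response works. We then show that it cannot be improved by much.

### Definitions and assumptions

Let $\mathcal Q$ be the set of $L$-Lipschitz functions from $\mathcal S\times\mathcal A$ to $[0,H]$.

**Definition 3.1.** *A selector maps a state $s$ and a function $Q\in\mathcal Q$ to an action $\sigma(s,Q)$. A list selector returns the best action in a known finite list $C(s)$. The error of a selector at $s$ is*
$$\Delta(s)=\sup_{Q\in\mathcal Q}\Big[\sup_a Q(s,a)-Q(s,\sigma(s,Q))\Big].$$

**Definition 3.2.** *For $\alpha\ge0$, the total error above level $\alpha$ is*
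$$\eta_\alpha=\sup_\pi\ E_\pi\sum_{t\ge0}\gamma^t\,(\Delta(s_t)-\alpha)_+ ,$$
*where trajectories start at $s_0$. We call $\eta_0$ the total error.*

The supremum includes policies that know the MDP and seek out the selector's failures.

**Definition 3.3.** *An operation is either one step of the MDP, taken from $s_0$ or from any state seen earlier, or one evaluation of $d$ on any two pairs. A learner has budget $K\ge1$ if it performs at most $K$ operations, and then returns a policy that evaluates at most $K$ distances per step.*

All other computation is free. The learner need not use the selector, and may search the action space in any way it likes.

**Definition 3.4.** *Let $(M_\theta)$ be a finite family of MDPs with distances, and let $\theta$ be uniformly random. The family is $p$-hidden if there is a reference system, independent of $\theta$ and paying no reward, with the following property. For each operation available in the reference system, the probability over $\theta$ that $M_\theta$ answers it with a different distribution is at most $p$.*

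### Basic lemmata

**Lemma 3.5.** *The policy $s\mapsto\sigma(s,Q^*)$ has loss at most $\eta_0$.*

*Proof.* Telescoping Bellman's equation shows that the loss of any policy equals $E\sum_t\gamma^t\,(V^*(s_t)-Q^*(s_t,a_t))$. For this policy, each difference is at most $\Delta(s_t)$. □

**Lemma 3.6.** *If $Q\in\mathcal Q$ and $Q\ge Q^*$, then $Q(s,\sigma(s,Q))\ge V^*(s)-\Delta(s)$.*

*Proof.* We have $\sup_aQ(s,a)\ge V^*(s)$. Apply Definition 3.1. □

For a list selector, both lemmata also hold with $\Delta$ replaced by the smaller quantity
$$\Delta^*(s)=V^*(s)-\max_{a\in C(s)}Q^*(s,a).$$
We write $\eta^*$ for the total error computed from $\Delta^*$.

**Lemma 3.7.** *On a uniformly random member of a $p$-hidden family, the policy $\pi$ returned by any learner with budget $K$ satisfies $E\,V^\pi(s_0)\le 3pKH^2$.*

*Proof.* Run the learner against the reference system, and then run its policy there from $s_0$. The resulting sequence of operations is independent of $\theta$.

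Couple this run with the run against $M_\theta$, so that the two agree until the first operation whose answer distributions differ. By the union bound, such an operation occurs among the first $J$ with probability at most $Jp$.

Step $t$ of the policy is among the first $K+(t+1)(K+1)\le3K(t+1)$ operations. It earns nothing if the runs still agree. Therefore
$$E\,V^\pi(s_0)\le 3pK\sum_{t\ge0}(t+1)\gamma^t=3pKH^2 .\qquad\square$$

### Exploration with a fallible selector

The algorithm takes a radius $\rho$, a level $\alpha$, bounds $N\ge N_\rho$ and $\eta\ge\eta_\alpha$, and $\epsilon,\delta\in(0,1)$. It sets
$$\xi=\frac{\epsilon}{(2N+2)H},\qquad b=(1-\gamma)\eta+2\xi,$$
$$P=1+\Big\lfloor\frac{NH}{\xi}\Big\rfloor,\qquad m=\Big\lceil\frac{2H^2}{\xi^2}\ln\frac{(N+2)P}{\delta}\Big\rceil .$$

It keeps an initially empty list of centers $c_i\in\mathcal S\times\mathcal A$ with values $u_i$, and repeats the following phase.

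1. Let $U(x)=\min\{H,\ \min_i\,(u_i+L\,d(x,c_i))\}$ and $\pi(s)=\sigma(s,U)$.
2. For $j=1,\dots,m$, draw an independent time $\tau$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$ and run $\pi$ from $s_0$. Record the pair $x_j$, reward $r_j$ and successor $s'_j$ at time $\tau$. Let $y_j=r_j+\gamma U(s'_j,\pi(s'_j))$.
3. In order, assign each $x_j$ to the first center within distance $\rho$. If there is none, make $x_j$ a new center with value $H$ and assign it there. Let $I_i$ index the samples assigned to $c_i$, and let $m_i=|I_i|$.
4. For each $i$ with $m_i>0$, let
$$v_i=\frac1{m_i}\sum_{j\in I_i}y_j+L\rho+\gamma\alpha+\frac{m}{m_i}\,b .$$
If $u_i\le v_i+\xi$ for all these $i$, return $\pi$. Otherwise replace each such $u_i$ by $\min\{u_i,v_i\}$.

There are at most $N$ centers, and their values stay in $[0,H]$. Every phase but the last lowers some value by more than $\xi$, so there are at most $P$ phases. In every phase, $U\in\mathcal Q$.

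**Lemma 3.8.** *With probability at least $1-\delta$, every phase has $U\ge Q^*$ and*
$$(1-\gamma)\big(U(s_0,\pi(s_0))-V^\pi(s_0)\big)\le\frac1m\sum_j\big(U(x_j)-y_j\big)+\xi. \tag{1}$$

*Proof.* Condition on the earlier phases. By telescoping, the left side of (1) is the mean of the independent variables $U(x_j)-y_j\in[-H,H]$. Consider also the inequalities
$$\sum_{j\in I_i}\big(r_j+\gamma V^*(s'_j)-Q^*(x_j)\big)\ge-m\xi\qquad(i\le N), \tag{2}$$
$$\sum_j\gamma\,(\Delta(s'_j)-\alpha)_+\le m\big((1-\gamma)\eta+\xi\big). \tag{3}$$

Whether $j\in I_i$ is determined by $x_1,\dots,x_j$. The sum in (2) is thus a martingale with $m$ increments, each bounded by $H$ in absolute value. The terms in (3) are independent, lie in $[0,H]$, and have mean at most $(1-\gamma)\eta_\alpha$.

By the Azuma–Hoeffding inequality, each of the $N+2$ inequalities in (1)–(3) fails with probability at most $e^{-m\xi^2/(2H^2)}$. All of them therefore hold in all phases with probability at least $1-\delta$.

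On this event, we show by induction that $u_i\ge Q^*(c_i)$ for all $i$. By the Lipschitz property this gives $U\ge Q^*$. New centers satisfy the claim. If it holds at the start of a phase, Lemma 3.6 gives
$$y_j\ge r_j+\gamma V^*(s'_j)-\gamma\alpha-\gamma(\Delta(s'_j)-\alpha)_+ .$$
Sum over $I_i$, and use (2), (3) and $Q^*(x_j)\ge Q^*(c_i)-L\rho$:
$$\sum_{j\in I_i}y_j\ge m_i\big(Q^*(c_i)-L\rho-\gamma\alpha\big)-mb .$$
Thus $v_i\ge Q^*(c_i)$. □

**Theorem 3.9.** *Given restarts, and bounds $N\ge N_\rho$ and $\eta\ge\eta_\alpha$, the algorithm returns with probability at least $1-\delta$ a policy with loss at most*
$$(N+1)\,\eta+\frac{\alpha+2L\rho}{1-\gamma}+\epsilon .$$
*It uses $O\big(N^4H^6\epsilon^{-3}\ln\frac{2NH}{\epsilon\delta}\big)$ rollouts of expected length $H$, and maximizes over actions only through $\sigma$.*

*Proof.* In the last phase, every $j\in I_i$ has $U(x_j)\le u_i+L\rho\le v_i+\xi+L\rho$. Substituting the definition of $v_i$ and summing over at most $N$ centers gives
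$$\frac1m\sum_j\big(U(x_j)-y_j\big)\le\xi+2L\rho+\gamma\alpha+Nb .$$
By (1),
$$U(s_0,\pi(s_0))-V^\pi(s_0)\le N\eta+(2L\rho+\gamma\alpha)H+\epsilon .$$
Lemma 3.6 gives $V^*(s_0)-U(s_0,\pi(s_0))\le\Delta(s_0)\le\alpha+\eta$. Add the two bounds and use $1+\gamma H=H$. The number of rollouts is at most $Pm$. □

We have not optimized this polynomial. The proof uses the selector only through Lemma 3.6, so for list selectors it also holds with $\Delta^*$ in place of $\Delta$.

For list selectors, the factor $N$ disappears if the dynamics are smooth. Suppose expected rewards are $L_R$-Lipschitz and transitions are $L_P$-Lipschitz in total variation. Restrict the MDP to the listed actions. Its optimal Q-function is Lipschitz with constant $L=L_R+\gamma HL_P$, and the selector is exact there. Theorem 3.9 and Lemma 3.5 then give loss at most $\eta^*+2L\rho H+\epsilon$ in the original MDP.

### A deterministic example

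Both lower bounds use the same actions. Fix integers $2\le k\le n$. There are $2n$ *arms*, a *null* action, and $2^k$ *keys*. The selector's list always consists of the arms and the null action. One key $w$, chosen uniformly, is secret.

In the first example, a uniformly random set $G$ of $k$ arms is good. A good arm pays, but at first the payment can be collected only with the secret key. The key becomes unnecessary once the agent has tried all of $G$ within a block of $n$ different arms. Until then, no arm may be repeated within a block.

This rule has two effects. It keeps the selector's failures rare, because only $k$ arms in a block can be good. It also leaves $Q^*$ unchanged, because some good arm is always available.

Formally, the state holds a set $Y$ of arms and a flag. Initially $Y$ is empty and the flag is down. An arm is *legal* if it is outside $Y$ or the flag is up. Two kinds of step alternate.

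- **Choosing.** A legal arm $y$ is remembered for the next step and added to $Y$. If now $G\subseteq Y$, the flag goes up permanently. Then, if $|Y|=n$, the set $Y$ is emptied. This action has label $(\text{choose},y)$. Any other action only remembers $\bot$, and has label $(\text{choose},\bot)$.
- **Collecting.** Let $y$ be the remembered symbol. If the flag is up, every action has label $(\text{collect},y)$. If it is down, every action has label $(\text{collect},\bot)$, except that $w$ has label $(\text{collect},y)$ when $y\in G$.

The reward is 1 for labels $(\text{collect},y)$ with $y\in G$, and 0 otherwise. Set $\gamma=1-1/n$. Here and below, distance queries about unreachable states are answered by the same labeling rules.

**Theorem 3.10.** *In this family, $Q^*$ is 2-Lipschitz, the covering number is at most $N=4n+2$, the total error is at most $\eta=3k$, and $V^*(s_0)\ge n/3$. On a uniformly random member, every learner with budget $K$ has*
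$$E\,V^\pi(s_0)\le6Kn^22^{-k}.$$
*In particular, if $K\le N^c$ for a fixed $c$ and $k=\lceil(c+3)\log_2N\rceil$, the expected loss is $\Omega(\eta N/\log N)$.*

*Proof.* While the flag is down, $G\not\subseteq Y$. So a good arm is legal at every choosing state, and its reward can always be collected. Every choosing state therefore has value $V=\gamma/(1-\gamma^2)\ge n/3$.

The label $(\text{collect},y)$ has Q-value $\mathbf 1[y\in G]+\gamma V$, and $(\text{choose},y)$ has $\gamma$ times that value. This includes $y=\bot$. These values differ by at most $(1-\gamma^3)/(1-\gamma^2)\le3/2$, so $Q^*$ is 2-Lipschitz. There are $4n+2$ labels.

Every action shares its label with a listed action, except at collecting states with the flag down and $y\in G$. Thus $\Delta\le2$ at those states and $\Delta=0$ elsewhere. Each block between emptyings of $Y$ contains at most $k$ such visits and lasts at least $2n$ steps. Hence
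$$\eta_0\le \frac{2k}{1-\gamma^{2n}}\le\frac{2k}{1-e^{-2}}\le3k .$$

For the reference system, never raise the flag and treat no key as secret. A choosing step differs from the reference only if $G$ lies inside a given set of at most $n$ arms. This has probability at most
$$\binom nk\Big/\binom{2n}k\le2^{-k}. \tag{4}$$
A collecting step or a distance evaluation differs only if one of its at most two actions is $w$. The family is therefore $2^{1-k}$-hidden, and Lemma 3.7 applies with $H=n$. □

### Shortening the horizon

The example above has horizon and list length of order $N$, so it leaves open whether one of these is the real source of the loss. We now compose $D$ small copies of it. The numbers of labels multiply, and so do the failure probabilities, while the lengths only add.

Choose independent uniform $k$-subsets $G_1,\dots,G_D$ of the arms. An *episode* consists of $D$ stages of $n$ steps each, followed by one final step and a return to $s_0$. Its length is $T=Dn+1$, and $\gamma=1-1/T$.

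The state holds the time $t\in\{0,\dots,T-1\}$, a set $Y$, a flag, and a *record* $z$. The record is a word of arms, or $\bot$. At $s_0$ the record is empty and the flag is down. The set $Y$ is emptied at the start of each stage, and legality is defined as before.

Call a word *correct* if its $l$-th letter lies in $G_l$ for every $l$. Let $g(z)=1$ for correct words, and $g(z)=0$ for other words and for $\bot$.

For $t<Dn$, write $t=(i-1)n+j$ with $0\le j<n$. There are three kinds of state.

- **Active:** $t<Dn$ and $z$ has length $i-1$. A legal arm $y$ is added to $Y$. If now $G_i\subseteq Y$, the flag goes up for the rest of the episode. With probability $1/(n-j)$, the arm is appended to $z$. This action has label $(t,z,y)$. Any other action sets $z=\bot$ and has label $(t,\bot)$.
- **Waiting:** $t<Dn$, and $z$ has length $i$ or equals $\bot$. Every action just advances time and has label $(t,z)$.
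- **Final:** $t=Dn$. If the flag is up, every action has label $(t,z)$. If it is down, every action has label $(t,\bot)$, except that $w$ has label $(t,z)$ when $z$ is correct.

The reward is 1 for labels $(Dn,z)$ with $z$ correct, and 0 otherwise. Appending is certain when $j=n-1$, so each stage records exactly one arm unless the record becomes $\bot$.

**Lemma 3.11.** *$Q^*$ is 2-Lipschitz, $1/e\le V^*(s_0)<1$, and there are at most $3(2n)^{D+1}$ labels.*

*Proof.* We claim that from any state with record $z$, the largest probability of a reward in the current episode is $g(z)$. We use backward induction on $t$.

The claim holds at final states, using $w$ if the flag is down. It carries over directly to waiting states. At an active state, a legal arm $y$ followed by optimal play succeeds with probability
$$g(z)\Big(1-\frac{\mathbf 1[y\notin G_i]}{n-j}\Big), \tag{5}$$
and any other action with probability 0. Some arm of $G_i$ is legal, since either the flag is up or $G_i\not\subseteq Y$. This proves the claim.

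It follows that the best success probability $q$ after an action depends only on its label. It is 0 for $(t,\bot)$, it is $g(z)$ for $(t,z)$, and it is (5) for $(t,z,y)$.

All episodes have length $T$ and end by returning to $s_0$. Hence
$$V^*(s_0)=\frac{\gamma^{T-1}}{1-\gamma^T},\qquad Q^*(s,a)=\gamma^{T-1-t}\big(q+\gamma V^*(s_0)\big).$$
We have $1/e\le\gamma^{T-1}\le1/2$ and $\gamma^T\le1/e$, which gives the bounds on $V^*(s_0)$. Also, $Q^*$ is a function of the label with values in $[0,2]$, so it is 2-Lipschitz.

Finally, since $T\le n(2n)^D$, the number of labels is at most
$$2n\sum_{i=1}^D(2n)^i+(2n)^D+T\le6n(2n)^D .\qquad\square$$

Let $B$ be the set of final states with a correct record and the flag down.

**Lemma 3.12.** *Under any policy, each episode ends in $B$ with probability at most $(k/n)^D$. The selector is exact outside $B$, and $\eta_0\le2(k/n)^D$.*

*Proof.* Call stage $i$ *quiet* if it records an arm of $G_i$ and ends with the flag down. Consider an active state at position $j$ of that stage with the flag down, and let $h=|G_i\setminus Y|\ge1$.

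We show by backward induction on $j$ that the stage is quiet with probability at most $h/(n-j)$. This is trivial for $j=n-1$. For smaller $j$ there are three cases.

1. An action that is not a legal arm gives probability 0.
2. A legal arm outside $G_i$ must go unrecorded. It gives at most
$$\frac{n-j-1}{n-j}\cdot\frac{h}{n-j-1}=\frac h{n-j}.$$
3. A legal arm in $G_i$ raises the flag if $h=1$, giving probability 0. Otherwise it gives at most
$$\frac1{n-j}+\frac{n-j-1}{n-j}\cdot\frac{h-1}{n-j-1}=\frac h{n-j}.$$

A stage begins with $h=k$ and $j=0$. Whatever the past, it is therefore quiet with probability at most $k/n$. Reaching $B$ requires $D$ quiet stages.

Outside $B$, every action shares its label with a listed action, so $\Delta=0$. On $B$ we have $\Delta\le2$. The discount weights of the final steps sum to $V^*(s_0)<1$, which gives the bound on $\eta_0$. □

**Lemma 3.13.** *The family indexed by $(G_1,\dots,G_D,w)$ is $2^{1-k}$-hidden.*

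*Proof.* The reference system again never raises the flag and has no secret key, so it pays nothing.

A step from an active state differs from the reference only if $G_i\subseteq Y\cup\{y\}$. This set has at most $n$ elements, so (4) applies. Waiting steps never differ. A final step or a distance evaluation differs only if it involves $w$. □

### The main lower bound

**Theorem 3.14.** *Fix $\beta\in(0,1)$. For all sufficiently large $N$, and every integer $k$ with $(\log_2N)^2\le k\le N^{\beta^2/20}$, there is a family of MDPs with distances and a common list selector such that, in every member:*

1. *$Q^*$ is 2-Lipschitz, and the covering number is at most $N$ at every radius;*
2. *the horizon and the list length are at most $5(2k)^{2/\beta}\log_2N$;*
3. *the total error of the selector is at most $N^{-(1-\beta)}$;*
4. *$V^*(s_0)\ge1/e$.*

*Nevertheless, on a uniformly random member, every learner with budget at most $2^{k/2}$ returns a policy with $E\,V^\pi(s_0)\le2^{-k/4}$.*

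*Proof.* Take $n=\lceil(2k)^{2/\beta}\rceil$, and let $D$ be the largest integer with $3(2n)^{D+1}\le N$. Since $n=O(N^{\beta/10})$, we have $1\le D\le\log_2N$ for large $N$. Claims 1 and 4 follow from Lemma 3.11. Claim 2 holds because the horizon is $Dn+1$ and the list has length $2n+1$.

By the maximality of $D$, we have $(2n)^D>N/(12n^2)$. Also $2k\le(2n)^{\beta/2}$. Lemma 3.12 gives
$$\eta_0\le2\Big(\frac{2k}{2n}\Big)^D\le2\Big(\frac{12n^2}{N}\Big)^{1-\beta/2}=O\big(N^{-1+7\beta/10}\big),$$
which proves claim 3.

Finally, $H\le N$. Lemmata 3.7 and 3.13 give $E\,V^\pi(s_0)\le6N^22^{-k/2}$. This is at most $2^{-k/4}$ for large $N$, because $k\ge(\log_2N)^2$. □

The smallest allowed $k$ gives a polylogarithmic horizon and rules out budgets up to $N^{\frac12\log_2 N}$. The largest rules out budgets exponential in a power of $N$. In both cases, by Lemma 3.5, the listed actions alone suffice for loss $N^{-(1-\beta)}$.

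**Corollary 3.15.** *Let $J=\lfloor2^{k/8}\rfloor$. Consider any algorithm that follows a single trajectory and evaluates at most $J$ distances per step. On some member of the family in Theorem 3.14, its sample complexity of exploration at accuracy $1/4$ is at least $J$, with probability at least $1-12\cdot2^{-k/8}$.*

*Proof.* Its policy at the start of each of the first $J$ episodes is the output of a learner with budget $JT(J+1)\le2^{k/2}$. On a random member, Markov's inequality shows that any one of these policies has value at least $1/12$ with probability at most $12\cdot2^{-k/4}$.

Take a union bound over the $J$ episodes, and then fix a member on which the resulting bound holds. Since $V^*(s_0)>1/3$, a value below $1/12$ is more than $1/4$ below optimal. □

## 4 Related Work

### Exploration with smooth value functions

Kakade, Kearns, and Langford (2003) studied exploration in metric spaces given a planning oracle. Pazis and Parr (2013) based C-PACE on smoothness of the value function, and posed the action selection question studied here.

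Song and Sun (2019), Sinclair, Banerjee, and Yu (2019), and Touati, Taiga, and Bellemare (2020) prove regret bounds for Lipschitz $Q^*$. Their algorithms maximize exactly over the regions available at the current state. Candidate lists are common in practice (Dulac-Arnold et al. 2015; Van de Wiele et al. 2020). We know of no earlier lower bound on the cost of rare selection errors under this smoothness assumption.

Our algorithm combines known ideas. It uses Lipschitz upper bounds, as C-PACE does, and decreasing optimistic estimates, as Delayed Q-learning does (Strehl et al. 2006). Widening every confidence interval by the entire error budget comes from corrupted bandits (Lykouris, Mirrokni, and Paes Leme 2018).

### Amplification of small errors

With state aggregation, an error in $Q^*$ that is uniformly small is not multiplied by the number of aggregate states (Dong, Van Roy, and Zhou 2019). In linear bandits, a uniform error is multiplied by the square root of the dimension, and this is tight up to logarithms (Du et al. 2020; Lattimore, Szepesvári, and Weisz 2020).

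For errors that are small on average under policies, Jiang et al. (2017) and Li and Yang (2024) give upper bounds with dimension dependent factors, under different structural assumptions. Our lower bounds give a factor that is nearly linear in the number of parameters.

Dimension dependent lower bounds are also known for bandits with an attacker who sees the chosen action and has a total corruption budget (Bogunovic et al. 2021). Such an attacker adapts over the whole learning process. Our MDPs are fixed, can be restarted at will, and have small error under every policy.

The ban on repeated actions is inspired by lower bounds for linear value functions (Wang, Wang, and Kakade 2021; Weisz, Szepesvári, and György 2022). Those problems are hard with no approximation error at all. Ours are learnable with polynomially many samples once selection is exact, by Theorem 3.9.

## 5 Known distance functions

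Theorem 3.14 treats the distance as a black box. This section removes that feature in two ways.

### Smoothness that holds on average

Pazis and Parr (2013, footnote 8) consider a uniformly bounded error from underestimating the Lipschitz constant. The next result shows that a small violation of smoothness can be fatal when it is bounded only on average. This holds even with few actions and unlimited computation.

**Corollary 5.1.** *With the parameters of Theorem 3.14, there is a family of MDPs with a common, known distance and covering number at most $N$. Their horizon and number of actions obey the bound in claim 2, and $V^*(s_0)\ge1/3$. Each member has a 2-Lipschitz function $Q^\circ$ such that*
$$E_\pi\,|Q^\circ(s_t,a_t)-Q^*(s_t,a_t)|\le N^{-(1-\beta)}\qquad\text{for every policy }\pi\text{ and time }t .$$
*On a uniformly random member, every algorithm that takes at most $2^{k/2}$ steps returns a policy with $E\,V^\pi(s_0)\le2^{-k/4}$.*

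*Proof.* Delete the keys from the action space. The remaining labels do not depend on the hidden parameters. Distance evaluations therefore reveal nothing, and the lower bound applies to steps alone.

Let $Q^\circ$ be the optimal Q-function before the deletion, and let $\pi^\circ$ be greedy for it over the remaining actions. Lemma 3.5 gives $V^*(s_0)\ge1/e-N^{-(1-\beta)}\ge1/3$.

We have $Q^{\pi^\circ}\le Q^*\le Q^\circ$. In the original MDP, $\Delta^*$ is the indicator of $B$. By telescoping, $Q^\circ-Q^{\pi^\circ}$ is thus the expected discounted number of later visits to $B$ under $\pi^\circ$.

Apply Lemma 3.12 to the policy that follows $\pi$ through time $t$ and $\pi^\circ$ afterwards. The expectation in the statement is then at most $(k/n)^D/(1-\gamma^T)\le2(k/n)^D$. The proof of Theorem 3.14 bounds this by $N^{-(1-\beta)}$. □

### Distances given by circuits

The second variant gives the learner a circuit for $d$. It measures the list's error by $\eta^*$, the weaker measure under which Theorem 3.9 still holds. Kane et al. (2022) earlier used satisfiability to separate computation from sample complexity, for linear value functions.

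**Corollary 5.2.** *Fix $\beta\in(0,1)$ and let $k=\lceil(\log_2N)^2\rceil$. Consider MDPs with a list selector that satisfy claims 1 and 2 of Theorem 3.14, have $\eta^*\le N^{-(1-\beta)}$, and have their distance given by a circuit of size polynomial in $N$. Unless $\mathrm{NP}=\mathrm{RP}$, no learner running in time polynomial in $N$ returns, on every such MDP and with probability at least $1/2$, a polynomial time policy with loss at most $1/4$.*

*Proof.* Let $F$ be a Boolean formula of size at most $N$. Use the staged construction, with truth assignments as keys. At a final state with record $z$ and the flag down, give label $(t,z)$ to every assignment satisfying $F$, whether or not $z$ is correct. All other actions there have label $(t,\bot)$.

The distance now has a polynomial size circuit that does not depend on $G_1,\dots,G_D$. If $F$ is satisfiable, the proof of Lemma 3.11 is unchanged and $\Delta^*$ is the indicator of $B$. By the probability bound in Lemma 3.12, the MDP meets the hypotheses.

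Draw the sets $G_i$, simulate the learner, and run its policy for five episodes, enforcing the polynomial time bounds. Accept if a satisfying assignment is ever played. An unsatisfiable formula is never accepted.

If $F$ is satisfiable, then $E\,V^\pi(s_0)\ge\frac12(\frac13-\frac14)=\frac1{24}$. Episodes after the fifth contribute at most $e^{-5}$, and the first five contribute at most the probability of some reward. A reward therefore occurs with probability more than $1/40$.

A reward requires a satisfying assignment or a raised flag. Until one of these occurs, the run can be coupled with a reference run that is independent of the $G_i$. By (4), the flag comes first with probability at most $\mathrm{poly}(N)\,2^{-k}=o(1)$. Hence a satisfiable formula is accepted with probability at least $1/50$ for large $N$, which puts satisfiability in RP. □

## 6 Future work

Our examples use distances that do not split into a state part and an action part. The labels available at a state depend on the arms already used, and this is what stops the learner from concentrating its tests. For product distances the amplification may be much smaller. It is also open whether lists of constant length can produce a nearly linear factor at short horizons.

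Two quantitative gaps remain. The bounds differ by a factor of $\log N$ at long horizons, and by $N^\beta$ at polylogarithmic horizons.

Finally, Theorem 3.9 uses restarts and measures loss from the start state. We have not proved a matching guarantee for a single trajectory.

## 7 Conclusion

When only $Q^*$ is smooth, an action selection routine can be accurate enough for acting and still make learning intractable. In the worst case, its rare errors are multiplied by nearly the covering number for every polynomial learner. With restarts, a factor of $N+1$ suffices. A general PAC guarantee must therefore ask more of the problem or of the routine, such as smooth dynamics, uniform accuracy, or a total error on the order of $\epsilon/N$.
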